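# Cooperative constrained estimation by warm-started ADMM-RLS under collective excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM-RLS refines the recursive least-squares estimates of a group of devices on the cloud. Its existing consistency proof needs every device to be persistently excited. We study the warm-started scheme with fixed penalties, constant parameters, linear consensus constraints and closed convex ranges. The regressors may be generated by feedback, and the noise is a martingale difference with bounded conditional moments of some order above two. If the pooled information is nonsingular at some time, the weighted estimation error, the weighted prediction regret and the sum of all squared ADMM residuals obey a single bound, logarithmic in the information. Its leading constant is sharp and does not depend on the number of iterations. With a residual stopping test, the estimates attain the Lai–Wei rate of the pooled data, using a bounded average number of iterations per sample if the information grows at most linearly. With one iteration per sample, the running averages are strongly consistent if the information grows at most polynomially and its smallest pooled eigenvalue outgrows $\log t$. An example shows that the unaveraged estimates can then fail to converge.

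*Keywords:* Estimation algorithms; Collaborative systems; Alternating Direction Method of Multipliers; Recursive least squares; Strong consistency

## 1. Introduction

Connected devices of the same kind often share some of their parameters. Cooperation is most valuable when no device collects data that are rich enough on their own, as in a fleet where each vehicle visits only a few operating conditions. A cooperative estimator should therefore be judged against the information held by the whole group.

Breschi, Bemporad, and Kolmanovsky (2020) combined local Recursive Least-Squares (RLS) estimators with the Alternating Direction Method of Multipliers (ADMM), so as to handle shared parameters, private parameters and range constraints. For linear consensus they prove convergence of the inner loop on fixed data, given a saddle point, and derive a local error bound. They then prove consistency (their Proposition 4) by showing that the correction made by the cloud vanishes. This argument inverts the limit of each normalized local information matrix, so it covers only devices that could succeed alone.

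The benchmark is the rate $\log\lambda_{\max}/\lambda_{\min}$ of Lai and Wei (1982) for centralized least squares, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the information matrix. Related cooperative results fall into three groups.

- *Diffusion of information matrices.* The closest result is due to Xie, Zhang, and Guo (2021), who prove logarithmic regret and the Lai–Wei rate for the pooled data. Their nodes exchange and average information matrices, and estimate one common, unconstrained vector. Gan, Xie, Liu, and Zhang (2026) extend this theory to growing model orders.
- *Other distributed estimators.* Mateos, Schizas, and Giannakis (2009) introduced an ADMM-based RLS that exchanges only vectors. Mateos and Giannakis (2012) analyze a variant with forgetting, for white and locally exciting regressors, through an averaged model. Azzollini, Bin, Marconi, and Parisini (2023) prove input-to-state stability under cooperative excitation. Sahu, Kar, Moura, and Poor (2016) handle constraints for time-invariant sensing models.
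- *ADMM on changing data.* Tracking bounds leave an error determined by the drift of the problem (Zhang, Dall'Anese, & Hong, 2020). The logarithmic bounds of Wang and Banerjee (2012) use strong convexity and growing penalties. De Carli, Bastianello, and Dimarogonas (2026) rely on forgetting, uniform observability and a small-gain condition.

In this paper we keep the ADMM-RLS updates and their fixed penalties, and start each inner loop where the previous one ended. Under a standard noise condition, and provided the pooled information is nonsingular at some time, we obtain the following.

1. A sharp logarithmic bound holds for the weighted error, the weighted regret and the residuals of *all* iterations, even with one iteration per sample (Proposition 1).
2. With a residual stopping test, local persistent excitation can be replaced by the Lai–Wei condition on the pooled data, with the Lai–Wei rate and an explicit iteration count (Proposition 2).
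3. For polynomially growing information, we give error bounds for every iteration schedule (Proposition 3). We also show that a condition used there for the unaveraged estimates cannot be relaxed from $o(\cdot)$ to $O(\cdot)$ (Proposition 4).

These results allow partial consensus and convex constraints, and the iterations never combine the information matrices of different nodes. They also hold on connected graphs. We know of no earlier guarantees of this kind for an ADMM-based estimator.

The martingale arguments follow Lai and Wei (1982), and the leading constant is the one found by Wei (1987) for ordinary least squares. Monotonicity of the ADMM residual is known (He & Yuan, 2015). Davis and Yin (2017) combine a merit function with successive differences for static problems. Our new step is to use the decrease of the residual, together with collective identifiability, to control a primal–dual energy uniformly as the data accumulate.

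Section 2 states the problem. Section 3 contains the algorithm, its analysis and two examples. Section 4 treats networks without a cloud, and Section 5 concludes.

**Notation.** We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M^2=x'Mx$. The projection onto $\mathcal C$ is $\mathcal P_{\mathcal C}$. Asymptotic statements hold almost surely, with possibly random constants. For $Y(t)\ge0$, a term is $o(Y)+O(1)$ if for every $\eta>0$ its modulus is at most $\eta Y(t)$ plus a finite constant.

## 2. Problem statement

Node $n\in\{1,\dots,N\}$ measures

$$y_n(t)=X_n(t)'\theta_n^o+e_n(t),\qquad X_n(t)\in\mathbb R^{n_\theta\times n_y}.\tag{1}$$

The constant parameters satisfy $\theta_n^o\in\mathcal C_n$ and $P\theta_n^o=\theta^{g,o}$. The closed convex sets $\mathcal C_n$ and the matrix $P\in\mathbb R^{n_g\times n_\theta}$ are known. Starting from deterministic priors $\mathcal X_n(0)\succeq0$ and $\mathcal Y_n(0)$, which may be zero, let

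$$\mathcal X_n(t)=\mathcal X_n(t-1)+X_n(t)X_n(t)',\qquad \mathcal Y_n(t)=\mathcal Y_n(t-1)+X_n(t)y_n(t).$$

The problem at time $t$ is to minimize $\sum_n[\frac12\theta_n'\mathcal X_n(t)\theta_n-\mathcal Y_n(t)'\theta_n]$ subject to $\theta_n\in\mathcal C_n$ and $P\theta_n=\theta^g$.

Let $\mathcal S=\{x=(x_1,\dots,x_N):Px_1=\dots=Px_N\}$. We measure the pooled information by

$$\Lambda(t)=\min_{x\in\mathcal S,\ \|x\|=1}\sum_n\|x_n\|^2_{\mathcal X_n(t)},\qquad r(t)=3+\sum_n\operatorname{tr}\mathcal X_n(t).\tag{2}$$

For $P=I$, $\Lambda(t)$ is the smallest eigenvalue of $\frac1N\sum_n\mathcal X_n(t)$. It can grow linearly while every $\mathcal X_n(t)$ stays singular.

**Assumption 1.** For a filtration $\{\mathcal F_t\}$, each $X_n(t)$ is $\mathcal F_{t-1}$-measurable, and the stacked noise $e(t)$ is $\mathcal F_t$-measurable. For constants $\sigma$, $\mu$ and $\beta>2$,

$$\mathbb E[e(t)\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[e_n(t)e_n(t)'\mid\mathcal F_{t-1}]\preceq\sigma^2I,\qquad \mathbb E[\|e(t)\|^\beta\mid\mathcal F_{t-1}]\le\mu .$$

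**Assumption 2.** Almost surely, $\Lambda(t_0)>0$ for some finite, possibly random, $t_0$.

Assumption 2 holds regardless of the data if the priors $\mathcal X_n(0)$ are positive definite. We assume neither a saddle point nor a constraint qualification.

## 3. Linear consensus constraints

Fix $\rho_1,\rho_2>0$. Each node uses RLS to update

$$\phi_n(t)=(\mathcal X_n(t)+\rho_1I+\rho_2P'P)^{-1},\qquad \hat\theta_n^{rls}(t)=\phi_n(t)\mathcal Y_n(t).$$

The ADMM steps of Breschi et al. (2020) at time $t$ are

$$\begin{aligned}
\hat\theta_n^k&=\hat\theta_n^{rls}(t)+\phi_n(t)\big[\rho_1z_n^{k-1}-\delta_{n,1}^{k-1}+P'(\rho_2\hat\theta^{g,k-1}-\delta_{n,2}^{k-1})\big],\\
z_n^k&=\mathcal P_{\mathcal C_n}(\hat\theta_n^k+\delta_{n,1}^{k-1}/\rho_1),\\
\hat\theta^{g,k}&=\tfrac1N\textstyle\sum_n(P\hat\theta_n^k+\delta_{n,2}^{k-1}/\rho_2),\\
\delta_{n,1}^k&=\delta_{n,1}^{k-1}+\rho_1(\hat\theta_n^k-z_n^k),\\
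\delta_{n,2}^k&=\delta_{n,2}^{k-1}+\rho_2(P\hat\theta_n^k-\hat\theta^{g,k}).
\end{aligned}\tag{3}$$

> **Algorithm 1** Warm-started ADMM-RLS, at time $t$
>
> *Node-level computations*
> 1. Update $\hat\theta_n^{rls}(t)$ and $\phi_n(t)$, and send them to the cloud.
>
> *Cloud-level computations*
> 1. Set $z_n^0,\hat\theta^{g,0},\delta_{n,1}^0,\delta_{n,2}^0$ to their final values at time $t-1$ (to any fixed values if $t=1$).
> 2. Run (3) for $k=1,\dots,k_t$, where $k_t\ge1$ is finite and $\mathcal F_t$-measurable.
> 3. Output the last iterates, denoted by $\hat\theta_n(t)$, $z_n(t)$ and $\hat\theta^g(t)$.

Warm starts and residual tests are standard practice (Boyd, Parikh, Chu, Peleato, & Eckstein, 2011). We use the observable residual $v^k(t)$ defined in (6) below, for which

$$\|v^k(t)\|^2=\sum_n\Big[\rho_1\|\hat\theta_n^k-z_n^{k-1}\|^2+\rho_2\|P\hat\theta_n^k-\hat\theta^{g,k-1}\|^2\Big].$$

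The total squared error is

$$\mathcal E(t)=\|\hat\theta^g(t)-\theta^{g,o}\|^2+\sum_n\Big[\|\hat\theta_n(t)-\theta_n^o\|^2+\|z_n(t)-\theta_n^o\|^2\Big].$$

### 3.1. Convergence analysis

We first rewrite (3) in error coordinates. With blocks stacked over $n$, let

$$x=(\hat\theta_n-\theta_n^o),\qquad Ax=\big((\sqrt{\rho_1}\,x_n),(\sqrt{\rho_2}\,Px_n)\big),$$

$$w=\big((\sqrt{\rho_1}(z_n-\theta_n^o)),(\sqrt{\rho_2}(\hat\theta^g-\theta^{g,o}))\big),\qquad u=\big((\delta_{n,1}/\sqrt{\rho_1}),(\delta_{n,2}/\sqrt{\rho_2})\big).$$

Let $\mathcal L$ be the subspace in which the $N$ blocks of the second group agree. Let $\mathcal Z\subseteq\mathcal L$ further restrict the blocks of the first group to $\sqrt{\rho_1}(\mathcal C_n-\theta_n^o)$. Then

$$A\text{ is injective},\qquad\mathcal Z\text{ is closed and convex},\qquad0\in\mathcal Z\subseteq\mathcal L,\qquad\mathcal S=\{x:Ax\in\mathcal L\}.\tag{4}$$

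Let $X(t)$, $H(t)$ and $R(t)$ be block diagonal, with blocks $X_n(t)$, $\mathcal X_n(t)$ and $I+X_n(t)'\phi_n(t-1)X_n(t)$. The matrix $Q(t)=H(t)+A'A$ has diagonal blocks $\phi_n(t)^{-1}$. The vector $M(t)=(\mathcal Y_n(t)-\mathcal X_n(t)\theta_n^o)$ satisfies $M(t)=M(t-1)+X(t)e(t)$. The steps (3) become

$$Qx^k=M+A'(w^{k-1}-u^{k-1}),\qquad w^k=\mathcal P_{\mathcal Z}(Ax^k+u^{k-1}),\qquad u^k=u^{k-1}+Ax^k-w^k,\tag{5}$$

and we set

$$v^k(t)=Ax^k-w^{k-1},\qquad v(t)=v^{k_t}(t).\tag{6}$$

#### 3.1.1. On the properties of the iterations at time $t$

**Lemma 1.** *There is a constant $\kappa$, depending only on $A$ and $\mathcal L$, such that for all $s\le t$, all $x$ and all $w\in\mathcal L$,*

$$\Lambda(s)(\|x\|^2+\|w\|^2)\le\kappa\big(\|x\|^2_{H(t)}+r(s)\|Ax-w\|^2\big).\tag{7}$$

*Hence, under Assumption 2, there is a finite $c$ such that for all $t\ge t_0$, all $x$ and all $w\in\mathcal L$,*

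$$\|x\|_{Q(t)}^2+\|w\|^2\le c\big(\|x\|_{H(t)}^2+\|Ax-w\|^2\big).\tag{8}$$

**Proof.** Write $x=x_\parallel+x_\perp$ with $x_\parallel\in\mathcal S$ and $x_\perp\perp\mathcal S$. By (4), $\operatorname{dist}(A\,\cdot,\mathcal L)$ is a norm on $\mathcal S^\perp$. So $\|x_\perp\|$ is at most a constant times $\operatorname{dist}(Ax,\mathcal L)\le\|Ax-w\|$. Moreover,

$$\Lambda(s)\|x_\parallel\|^2\le\|x_\parallel\|^2_{H(s)}\le2\|x\|^2_{H(t)}+2r(s)\|x_\perp\|^2.$$

Since $\Lambda(s)\le r(s)$ and $\|w\|\le\|Ax\|+\|Ax-w\|$, we obtain (7). Taking $s=t_0$ gives (8). □

For $t\ge2$, call $(x,w,u)=(x^k,w^{k-1},u^{k-1})$ a *state*, and define its *energy* as

$$E=\|x\|_Q^2-\|w\|^2+2u'w.$$

Since $(w,u)$ comes from a projection, $w\in\mathcal Z$ and $u'(\bar w-w)\le0$ for every $\bar w\in\mathcal Z$. In particular $u'w\ge0$. With $v=Ax-w$,

$$E=\|x\|_H^2+\|v\|^2+2v'w+2u'w.\tag{9}$$

**Lemma 2.** *Let $(x^+,w^+,u^+)$ be the next state for the same data, and put $h=x^+-x$ and $d=w^+-w$. Then $\|Ax-w^+\|\le\|v\|$, and*

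$$\|v^+\|^2\le\|v\|^2-\|Ah-d\|^2-2\|h\|_H^2,\tag{10}$$

$$E^+-E\le-2\|v\|^2+6v'd-3\|d\|^2+\|h\|_Q^2.\tag{11}$$

*If $\mathcal Z=\mathcal L$, then $u'w=0$ and (11) is an equality.*

**Proof.** Put $p=u^+-u=Ax-w^+$. Then $v=p+d$, $v^+=p+Ah$ and $Qh=A'(d-p)$. The normal-cone inequalities at $w$ and $w^+$ give $p'd\ge0$, so that $\|p\|^2+\|d\|^2\le\|v\|^2$. This proves the first claim.

Multiplying $Qh=A'(d-p)$ by $h'$ gives $p'Ah=d'Ah-\|h\|_H^2-\|Ah\|^2$. Hence

$$\|v^+\|^2=\|p\|^2+\|d\|^2-\|Ah-d\|^2-2\|h\|_H^2,$$

and (10) follows.

Since $Ax=w^++p$,

$$\|x^+\|_Q^2-\|x\|_Q^2=2(w^++p)'(d-p)+\|h\|_Q^2.$$

Here $2(w^+)'d=\|w^+\|^2-\|w\|^2+\|d\|^2$, and

$$(w^+)'p=(u^+)'w^+-u'w^+\ge(u^+)'w^+-u'w.$$

Therefore $E^+-E\le\|d\|^2+2p'd-2\|p\|^2+\|h\|_Q^2$. Substituting $p=v-d$ gives (11). If $\mathcal Z=\mathcal L$, then $u\perp\mathcal L$, and the only inequality used for (11) is an equality. □

Since $d\in\mathcal L$, applying (8) to the pair $(h,d)$ in (10) yields, for $t\ge\max\{t_0,2\}$,

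$$\|v^+\|^2\le\|v\|^2-\tfrac1c\big(\|d\|^2+\|h\|_Q^2\big).\tag{12}$$

The constant $c$ does not deteriorate as data accumulate. This is what will make the last three terms of (11) negligible.

We next describe the effect of a new sample. For $t\ge2$, let $x^-(t)$ be the $x$-update in (5) computed from $(w^0(t),u^0(t))$ with the data of time $t-1$. It is used only in the analysis. Define the $\mathcal F_{t-1}$-measurable quantities

$$v^-(t)=Ax^-(t)-w^0(t),\qquad b(t)=X(t)'x^-(t),\qquad K(t)=Q(t)^{-1}X(t),$$

$$a(t)=\operatorname{tr}\big(A[Q(t-1)^{-1}-Q(t)^{-1}]A'\big).$$

By (10), $\|v^-(t)\|\le\|v(t-1)\|$ for $t\ge3$.

**Lemma 3.** *At each time $t\ge2$,*

$$\|x^1\|^2_{Q(t)}-\|x^-\|^2_{Q(t-1)}=e'(I-R^{-1})e+2b'R^{-1}e-\|b\|^2_{R^{-1}},\tag{13}$$

$$v^1=v^-+AK(e-b).\tag{14}$$

*Moreover, $\|AKy\|^2\le a\|y\|^2_{R^{-1}}\le a\|y\|^2$ for all $y$, and $\sum_ta(t)\le Nn_\theta$.*

**Proof.** Subtracting the two $x$-updates gives $x^1=x^-+K(e-b)$, and hence (14). The matrix inversion lemma gives $X'K=I-R^{-1}$ and $Q(t-1)^{-1}-Q(t)^{-1}=KRK'$. By the first identity, the left side of (13) equals $\|e\|^2-\|e-b\|^2_{R^{-1}}$. By the second, $a$ is the squared Frobenius norm of $AKR^{1/2}$. Finally, $\sum_ta(t)\le\operatorname{tr}(Q(0)^{-1}A'A)\le Nn_\theta$. □

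#### 3.1.2. On the properties of the estimates over time

Let $x(t)=x^{k_t}(t)$. The weighted error, the weighted regret and the accumulated residual are

$$W(t)=\|x(t)\|_{H(t)}^2,\qquad J(t)=\sum_{\tau=2}^t\|X(\tau)'x(\tau-1)\|^2_{R(\tau)^{-1}},\qquad D(t)=\sum_{\tau=1}^t\sum_{k=1}^{k_\tau}\|v^k(\tau)\|^2.$$

We compare them with

$$\ell(t)=\log\det Q(t)-\log\det Q(0)\le Nn_\theta\log r(t)+O(1).$$

**Proposition 1.** *Under Assumptions 1–2, for all penalties $\rho_1,\rho_2>0$ and every schedule $\{k_t\}$,*

$$W(t)+J(t)+2D(t)\le\sigma^2\ell(t)+o(\ell(t))+O(1).\tag{15}$$

*Suppose in addition that $\mathcal C_n=\mathbb R^{n_\theta}$ for all $n$, that the regressors are bounded, that $\mathbb E[e_ne_n'\mid\mathcal F_{t-1}]=\sigma^2I$, and that $r(t)\to\infty$. Then $(W+J+2D)/\ell\to\sigma^2$.*

**Proof.** See Appendix A. □

For bounded regressors $R(t)\to I$ (Appendix A), so the weights in $J$ can be dropped.

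To pass to the Euclidean error, apply (7) to $(x(t),w^{k_t}(t))$ and use the first claim of Lemma 2. For a constant $\kappa_1$, all $t\ge2$ and all $s\le t$,

$$\Lambda(s)\,\mathcal E(t)\le\kappa_1\big(W(t)+r(s)\|v(t)\|^2\big).\tag{16}$$

**Proposition 2.** *Let Assumptions 1–2 hold. Suppose that, from some time not earlier than $\max\{t_0,2\}$ onward, $k_t$ is the first $k\ge1$ with $\|v^k(t)\|^2\le\varepsilon(t)$, where $\varepsilon(t)>0$. Then each of these inner loops terminates, and the following hold.*

*(i) If $\varepsilon(t)=\gamma\log r(t)/r(t)$ with $\gamma>0$, then*

$$\mathcal E(t)=O\!\left(\frac{\log r(t)}{\Lambda(t)}\right),\qquad\sum_{\tau\le t}k_\tau\le t+\Big(\frac{Nn_\theta\sigma^2}{2\gamma}+o(1)\Big)r(t)+O(1).$$

*(ii) If $\varepsilon(t)=r(t)^{-\alpha}$ with $0<\alpha<1$, then*

$$\sum_{\tau\le t}k_\tau=t+O\big(r(t)^\alpha\log r(t)\big),$$

*and $\mathcal E(t)\to0$ provided that $\log r(t+1)=o(\Lambda(t))$.*

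**Proof.** Fix $t$ and let the loop run indefinitely. By (12), the terms $\|d\|^2+\|h\|_Q^2$ sum to at most $c\|v^1\|^2$. By (11),

$$E^+-E\le-\|v\|^2+9(\|d\|^2+\|h\|_Q^2).$$

By (8) and (9), $E\ge-c\|v\|^2\ge-c\|v^1\|^2$. Thus $\sum_k\|v^k\|^2<\infty$, and the test is eventually met.

Both tolerances are nonincreasing in $t$. Every iteration that fails the test at a time $\tau\le t$ therefore contributes more than $\varepsilon(t)$ to $D(t)$. Hence

$$\sum_{\tau\le t}(k_\tau-1)\le D(t)/\varepsilon(t)+O(1),$$

and (15) gives both iteration counts.

The error bound in (i) is (16) with $s=t$.

In (ii), the hypothesis implies $r(t)\to\infty$. For large $t$, let $s<t$ be the last time with $r(s)\le r(t)^\alpha$, so that $s\to\infty$. By (15) and (16), $\Lambda(s)\mathcal E(t)=O(\log r(t))$. Since $\log r(t)<\alpha^{-1}\log r(s+1)=o(\Lambda(s))$, the claim follows. □

**Remark 1.** The cloud could reach the rate in (i) by solving each constrained problem exactly. Proposition 2 shows that, when $r(t)=O(t)$, a bounded average number of the cheap steps (3) suffices, and this average approaches one as $\gamma$ grows. If $r(t)=O(t^p)$, choosing $\alpha<1/p$ in (ii) gives $t+o(t)$ iterations in total. The condition $\log r=o(\Lambda)$ cannot be relaxed to $\log r=O(\Lambda)$ even for exact least squares (Lai & Wei, 1982).

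We now drop the stopping test. The relevant measure of the variation of the local covariances is

$$\Delta(t)=\sum_n\operatorname{tr}[\phi_n(t)-\phi_n(2t)].$$

**Proposition 3.** *Let Assumptions 1–2 hold, and let $r(t)=O(t^p)$ for a constant $p\ge1$. The following hold for every schedule, including $k_t\equiv1$.*

*(i) We have*

$$\frac1t\sum_{\tau=t+1}^{2t}\mathcal E(\tau)=O\!\left(\frac{\log t}{\Lambda(\lfloor t^{1/p}\rfloor)}\right).$$

*If $\log t=o(\Lambda(t))$, the running averages of $\hat\theta_n$, $z_n$ and $\hat\theta^g$ converge to the true parameters.*

*(ii) If $\Delta(t)=O(t^{-\alpha})$ for a constant $\alpha\in(0,1]$, then $\mathcal E(t)=O\big(\log t/\Lambda(\lfloor t^{\alpha/p}\rfloor)\big)$.*

*(iii) If $\Delta(t)=o(1/\log t)$, $\Lambda(t)\to\infty$ and $r(t)=O(\Lambda(t))$, then $\mathcal E(t)\to0$.*

**Proof.** See Appendix B. □

**Corollary 1.** *Let Assumption 1 hold. Suppose that $\mathcal X_n(t)/t\to\Gamma_n$, that the columns of every $X_n(t)$ lie in the range of $\Gamma_n$, and that $\sum_nx_n'\Gamma_nx_n>0$ for all nonzero $x\in\mathcal S$. Then $\mathcal E(t)=O(\log t/t)$ for every schedule.*

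**Proof.** Both $\Lambda(t)$ and $r(t)$ are of order $t$. The matrix

$$\phi_n(0)^{1/2}[\mathcal X_n(t)-\mathcal X_n(0)]\phi_n(0)^{1/2}$$

vanishes on a fixed subspace, and its eigenvalues on the orthogonal complement are of order $t$. Hence $\phi_n(t)$ equals a constant matrix plus $O(1/t)$. Apply Proposition 3(ii) with $\alpha=p=1$. □

The range condition is automatic if $\Gamma_n\succ0$, which is the case covered by the consistency proof of Breschi et al. (2020). It is also automatic for stationary ergodic regressors with finite second moments, even if every $\Gamma_n$ is singular.

### 3.2. Example 1: a node without data

Take two nodes with a common scalar parameter $\theta^o\ne0$, no range constraints, zero priors, $X_1\equiv1$, $X_2\equiv0$ and $k_t\equiv1$. Corollary 1 gives $\mathcal E(t)=O(\log t/t)$.

Suppose instead that each loop restarts from the local RLS estimates and their mean, as in Remark 1 of Breschi et al. (2020), with zero multipliers. Then $z_2^0=0$ and $\hat\theta^{g,0}\to\theta^o/2$, so

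$$\hat\theta_2(t)\to\frac{\rho_2\,\theta^o}{2(\rho_1+\rho_2)}\ne\theta^o.$$

Thus the choice of initialization matters once local excitation is lost.

### 3.3. Example 2: bursts of feedback

The next result shows that $o(1/\log t)$ cannot be replaced by $O(1/\log t)$ in Proposition 3(iii).

**Proposition 4.** *Let $N=n_\theta=2$, $n_y=1$, $P=I$ and $\mathcal C_n=\mathbb R^2$, with zero priors and independent, uniformly distributed $\pm1$ noises. There are regressors satisfying Assumption 1 for which*

$$\mathcal X_1(t)/t\to0,\qquad\mathcal X_2(t)/t\to I/2,\qquad\Delta(t)=O(1/\log t),$$

*and for which, with $k_t\equiv1$ and any penalties, $\mathcal E(t)$ almost surely does not tend to zero.*

**Proof.** See Appendix C. □

For the same data, the running averages converge by Proposition 3(i). The stopping test of Proposition 2(i) gives $\mathcal E(t)=O(\log t/t)$ at every time.

## 4. Networks without a cloud

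Let $N\ge2$ nodes form a connected undirected graph, with neighbor sets $\mathcal N_n$. We use the edge splitting described by Mateos and Giannakis (2012). Replace $\hat\theta^g$ by edge variables $g_{nm}=g_{mn}$, and $\delta_{n,2}$ by multipliers $\delta_{nm}$ initialized with $\delta_{nm}=-\delta_{mn}$.

In $\phi_n$, replace $P'P$ by $|\mathcal N_n|P'P$. In the first line of (3), replace $\rho_2\hat\theta^g-\delta_{n,2}$ by $\sum_{m\in\mathcal N_n}(\rho_2g_{nm}-\delta_{nm})$. The consensus steps become

$$g_{nm}^k=\tfrac12P(\hat\theta_n^k+\hat\theta_m^k),\qquad\delta_{nm}^k=\delta_{nm}^{k-1}+\rho_2(P\hat\theta_n^k-g_{nm}^k).$$

Each node broadcasts only $P\hat\theta_n^k$, that is, $n_g$ numbers per iteration.

**Corollary 2.** *Propositions 1–3 and Corollary 1 hold for this scheme, with the edge variables in place of $\hat\theta^g$ and one consensus block of the residual for each ordered pair of neighbors.*

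**Proof.** Give $Ax$ one block $\sqrt{\rho_2}Px_n$ for each ordered pair $(n,m)$, and let $\mathcal L$ require the two blocks of each edge to agree. The updates preserve $\delta_{nm}=-\delta_{mn}$, so they have the form (5). Connectivity gives (4) with the same $\mathcal S$, and $A'A$ is block diagonal. The proofs use no other property of the splitting. □

For $P=I$ and no range constraints, the blocks involving $z_n$ can be omitted, since $A$ stays injective. Corollary 2 then covers the ADMM-based RLS of Mateos et al. (2009), in the form restated by Mateos and Giannakis (2012), with unit forgetting factor and ideal links.

**Remark 2.** Xie et al. (2021) obtain the Lai–Wei rate at every time with one exchange of matrices per sample, without growth restrictions. With one exchange of vectors per sample and $r(t)=O(t)$, we obtain the rate $\log t/\Lambda(t)$ in time average, and at every time if $\Delta(t)=O(1/t)$. The unrestricted statement, Proposition 2(i), needs the stopping test, which on a graph requires network-wide sums.

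## 5. Conclusion

For linear consensus and closed convex ranges, warm-started ADMM-RLS satisfies a sharp logarithmic bound on errors and residuals once the pooled information is nonsingular. With a residual test, the bound gives the Lai–Wei rate of the pooled data. With one iteration per sample, it gives consistent running averages when the information grows at most polynomially and $\Lambda(t)$ outgrows $\log t$.

The results concern the ADMM outputs, for constant parameters and ideal links. They do not cover nonlinear consensus constraints or the corrected on-board estimates of Breschi et al. (2020).

## Appendix A. Proof of Proposition 1

### A.1. Martingale estimates

By the theorem of Chow (1965), if $\xi(t)$ are martingale differences and $1\le q\le2$, then $\sum\xi(t)$ converges almost surely on the event $\sum\mathbb E[|\xi(t)|^q\mid\mathcal F_{t-1}]<\infty$.

Suppose that $\mathbb E[|\xi(t)|^q\mid\mathcal F_{t-1}]\le s(t)$, with $s(t)$ predictable and $1<q\le2$. Put $S(t)=\sum_{\tau\le t}s(\tau)$. Since $\sum s(t)/(1+S(t))^q<\infty$, the series $\sum\xi(t)/(1+S(t))$ converges. Kronecker's lemma, or Abel's test if $S$ is bounded, gives

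$$\sum_{\tau\le t}\xi(\tau)=o(S(t))+O(1).\tag{A.1}$$

With $q=2$, for every predictable $g(t)$,

$$\sum_{\tau\le t}g'e=o\Big(\sum_{\tau\le t}\|g\|^2\Big)+O(1).\tag{A.2}$$

Next let

$$\Theta(t)=\sum_{\tau\le t}e'(I-R^{-1})e,\qquad T(t)=\sum_{\tau\le t}\operatorname{tr}(I-R^{-1}).$$

We have $T(t)\le\sum_{\tau\le t}\log\det R(\tau)=\ell(t)$. The matrix $I-R^{-1}$ is predictable, block diagonal, and lies between $0$ and $I$. The conditional mean of a term of $\Theta$ is therefore at most $\sigma^2\operatorname{tr}(I-R^{-1})$. For $q=\min\{2,\beta/2\}$, its conditional $q$th moment is at most a constant times $\operatorname{tr}(I-R^{-1})$. Applying (A.1) to the centered terms gives

$$\Theta(t)\le\sigma^2T(t)+o(\ell(t))+O(1),\tag{A.3}$$

with equality if the conditional covariances equal $\sigma^2I$.

Finally, Lemma 3 gives $a(t)\to0$. It also gives $\sum a(t)\|e(t)\|^2<\infty$ almost surely, because this sum has finite expectation.

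### A.2. Proof of inequality (15)

Fix a sample path on which the estimates above hold, and put $t_1=\max\{t_0,2\}$. The passage from the first state at time $t_1$ to the last state at time $t$ consists of two kinds of moves.

- *Iterations*, described by Lemma 2. There are $k_\tau$ of them at each time $\tau<t$, the last of which ends at $(x^-(\tau+1),w^0(\tau+1),u^0(\tau+1))$. There are $k_t-1$ of them at time $t$.
- *Arrivals of samples*, described by Lemma 3. These leave $(w,u)$ unchanged.

Let $G(t)$ be the sum of $\|d\|^2+\|h\|_Q^2$ over these iterations. The sum of $\|v\|^2$ over them is $D(t)-\|v(t)\|^2+O(1)$. Put

$$B(t)=\sum_{\tau=2}^t\|b(\tau)\|^2_{R(\tau)^{-1}},\qquad Y=W+B+D.$$

*Residual balance.* By Lemma 3, at each arrival,

$$\|v^1\|^2-\|v^-\|^2\le2(v^-)'AKe+\sqrt a\,\big(\|v^-\|^2+\|b\|_{R^{-1}}^2\big)+2a\|e\|^2+2a\|b\|_{R^{-1}}^2.$$

Recall that $\sum_{\tau\le t}\|v^-(\tau)\|^2\le D(t)+O(1)$. By (A.2), $a\to0$ and $\sum a\|e\|^2<\infty$, the right sides sum to $o(Y)+O(1)$. Telescoping with (12) gives

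$$\|v(t)\|^2+G(t)/c=o(Y)+O(1).\tag{A.4}$$

*Energy balance.* By the Cauchy–Schwarz inequality, the last three terms of (11) sum to at most $6\sqrt{DG}+3G$ in modulus. By (A.4), this is $o(Y)+O(1)$. By (A.2), $\sum b'R^{-1}e=o(B)+O(1)$. Let $E(t)$ be the energy of the last state at time $t$. Summing (11) and (13) gives

$$E(t)+B(t)+2D(t)\le\Theta(t)+o(Y)+O(1).$$

In that state, $\|w\|^2\le c(W(t)+\|v(t)\|^2)$ by (8). Hence (A.4) implies $v(t)'w=o(Y)+O(1)$, and (9) gives

$$E(t)=W(t)+2u'w+o(Y)+O(1).$$

Since $u'w\ge0$,

$$W+B+2D\le\Theta+o(Y)+O(1),\tag{A.5}$$

with equality if $\mathcal Z=\mathcal L$. Combining (A.5) with (A.3) shows that

$$Y(t)=O(1+\ell(t)).\tag{A.6}$$

Consequently, every term $o(Y)+O(1)$ is $o(\ell)+O(1)$.

*Regret.* The difference $x^-(\tau)-x(\tau-1)$ is the vector $h$ of the last iteration at time $\tau-1$. Also, $X(\tau)R(\tau)^{-1}X(\tau)'\preceq Q(\tau-1)$. The triangle inequality therefore gives

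$$|\sqrt J-\sqrt B|\le\sqrt G+O(1).$$

By (A.4) and (A.6), $J=B+o(\ell)+O(1)$. Substituting this in (A.5) and using (A.3) proves (15).

### A.3. The case of equality

Under the additional hypotheses, $\mathcal Z=\mathcal L$, so both (A.3) and (A.5) are equalities. Since $a\to0$ and $A$ is injective, $K\to0$. For bounded regressors, $I-R^{-1}=X'K\to0$, and therefore $\operatorname{tr}(I-R^{-1})=(1+o(1))\log\det R$. As $r\to\infty$ implies $\ell\to\infty$, we get $T/\ell\to1$. The claim follows. □

## Appendix B. Proof of Proposition 3

### B.1. Proof of (i)

Take $s=\lfloor t^{1/p}\rfloor$, so that $r(s)=O(t)$. Summing (16) over $t<\tau\le2t$ and using (15) gives

$$\Lambda(s)\sum_{\tau=t+1}^{2t}\mathcal E(\tau)=O\big(t\log t+tD(2t)\big)=O(t\log t).$$

If $\log t=o(\Lambda(t))$, then $\log t/\Lambda(s)\to0$. Splitting into dyadic blocks gives $t^{-1}\sum_{\tau\le t}\mathcal E(\tau)\to0$. By convexity, the running averages converge.

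### B.2. A maximal bound for the residual

Let $I_j$ be the set of integers in $(2^{j-1},2^{j+1}]$. By (A.6),

$$Z_0=\sup_{j\ge1}\frac{B(2^{j+1})+D(2^{j+1})}{j}<\infty.$$

**Claim.** *There is a finite random variable $Z$ with the following property. For every deterministic sequence $\omega_j\ge2^{-j}$, almost surely, for all large $j$ such that $\sum_{\tau\in I_j}a(\tau)\le\omega_j$,*

$$\max_{2^j<t\le2^{j+1}}\|v(t)\|^2\le Z\,j\,\omega_j.\tag{B.1}$$

Put $\lambda=j\omega_j$ and $\psi(y)=\sqrt{\|y\|^2+\lambda}$. The function $\psi$ is 1-Lipschitz and increases with $\|y\|$. By (10) and (14),

$$\psi(v(\tau))\le\psi(v^1(\tau))\le\psi(v^-+AKe)+\sqrt a\,\|b\|_{R^{-1}}.$$

Concavity of the square root and $\|v^-(\tau)\|\le\|v(\tau-1)\|$ then give

$$\psi(v(\tau))\le\psi(v(\tau-1))+\xi(\tau)+\frac{a\|e\|^2}{2\sqrt\lambda}+\sqrt a\,\|b\|_{R^{-1}}.\tag{B.2}$$

Here $\xi=(v^-)'AKe/\psi(v^-)$ is a martingale difference with $\xi^2\le a\|e\|^2$.

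Let $\chi(\tau)$ be the predictable indicator of $\sum_{i\in I_j,\,i\le\tau}a(i)\le\omega_j$, and put $U_j=\sum_{\tau\in I_j}\chi a\|e\|^2$. Hölder's inequality gives

$$\mathbb E\,U_j^{\beta/2}\le\omega_j^{\beta/2-1}\,\mathbb E\sum_{\tau\in I_j}\chi a\|e\|^\beta\le\mu\,\omega_j^{\beta/2}.$$

Let $L_j$ be the largest modulus of a partial sum of $\chi\xi$ over $I_j$. The Burkholder and Doob inequalities (Hall & Heyde, 1980, Chapter 2) give $\mathbb E\,L_j^\beta\le C_\beta\,\mathbb E\,U_j^{\beta/2}$, with $C_\beta$ depending only on $\beta$. By Markov's inequality,

$$\Pr\{U_j>\lambda\ \text{ or }\ L_j>\sqrt\lambda\}=O(j^{-\beta/2}).$$

Since $\beta>2$, almost surely only finitely many of these events occur.

Now take a large $j$ with $\sum_{I_j}a\le\omega_j$, so that $\chi=1$ on $I_j$. Some $s\in(2^{j-1},2^j]$ satisfies $\|v(s)\|^2\le2^{1-j}Z_0j\le2Z_0\lambda$. Sum (B.2) from $s+1$ to $t$, and bound the last term by the Cauchy–Schwarz inequality:

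$$\|v(t)\|\le\Big(\sqrt{2Z_0+1}+2+\tfrac12+\sqrt{Z_0}\Big)\sqrt\lambda.$$

This proves the claim.

### B.3. Proof of (ii) and (iii)

By the definition of $a$,

$$\sum_{\tau\in I_j}a(\tau)\le\|A\|^2\big[\Delta(2^{j-1})+\Delta(2^j)\big].$$

For (ii), apply (B.1) to the countably many sequences $\omega_j=m2^{-\alpha j}$, $m=1,2,\dots$ On almost every path, one of them dominates these sums. Thus $\|v(t)\|^2=O(t^{-\alpha}\log t)$. Now use (15) and (16) with $s=\lfloor t^{\alpha/p}\rfloor$, for which $r(s)=O(t^\alpha)$.

For (iii), take $\omega_j=\max\{2^{-j},1/(mj)\}$. Then $\limsup\|v(t)\|^2\le Z/m$ for every $m$, so $v(t)\to0$. By (16) with $s=t$,

$$\mathcal E(t)=O\big(\log r(t)/r(t)+\|v(t)\|^2\big)\to0.\qquad\square$$

## Appendix C. Proof of Proposition 4

The feedback below adapts the mechanism of the counterexample of Lai and Wei (1982), in which the weakly excited direction is correlated with the noise.

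*Construction.* Let $X_2(t)$ alternate between the two unit vectors. For $j\ge1$, put $T_j=32^{2^j}$, and let $t_i=T_j+i$ for $2^{j-1}<i\le2^j$. Write $\zeta_i=e_1(t_i)$. Set $X_1(t)=0$ except for

$$X_1(t_i)=4^i\begin{bmatrix}1\\c_i\end{bmatrix},\qquad c_i=\sum_{l=2}^{i-1}4^{-l}\zeta_l.$$

These regressors are predictable. Let $c_\infty=\lim c_i$ and

$$q_i=4^i(c_i-c_\infty)=-\sum_{l\ge0}4^{-l}\zeta_{i+l}.$$

Then

$$|q_i|\le\tfrac43,\qquad q_i\zeta_i\le-\tfrac23,\qquad q_{i+1}-4q_i=4\zeta_i.$$

*Information.* Put $\Omega_m=\sum_{i=2}^mX_1(t_i)X_1(t_i)'$. For $y=(y_1,y_2)'\in\mathbb R^2$, write $\bar y=y_1+c_\infty y_2$. Then $X_1(t_i)'y=4^i\bar y+q_iy_2$, and so

$$X_1(t_{i+1})'y-4X_1(t_i)'y=4\zeta_iy_2.$$

Summing the squares of this identity, and using the preceding one at $i=m$, gives

$$16(m-2)y_2^2\le25\|y\|_{\Omega_m}^2,\qquad4^m|\bar y|\le\|y\|_{\Omega_m}+\tfrac43|y_2|.\tag{C.1}$$

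Hence the smallest eigenvalue of $\Omega_m$ is at least a positive constant times $m$, for large $m$.

For $T_j<t\le T_{j+1}$, we have $\Omega_{2^{j-1}}\preceq\mathcal X_1(t)\preceq\Omega_{2^j}$, and $\log t$ is of order $2^j$. Therefore $\phi_1(t)=O(1/\log t)$ and $\operatorname{tr}\mathcal X_1(t)=O(16^{2^j})=O(t^{4/5})$. Since $\mathcal X_2(t)/t\to I/2$, the three stated properties hold.

*Failure of convergence.* Consider a path on which (15) holds, and suppose that $\mathcal E(t)\to0$. Since $k_t\equiv1$, it follows that $v(t)\to0$ and $u^0(t+1)-u^0(t)\to0$. By (5),

$$H(t)x(t)=M(t)-A'\big(u^0(t)+v(t)\big).\tag{C.2}$$

Multiply the block of node 1 by $f'$, where $f=(-c_\infty,1)'$, and note that $f'X_1(t_i)=q_i$. Let $m=2^j$, and compare the times $T_j+m/2$ and $T_j+m$.

Between these times, the term $f'M_1$ changes by

$$\sum_{m/2<i\le m}q_i\zeta_i\le-m/3,$$

while the term involving $u^0+v$ changes by $o(m)$.

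At either time, $\mathcal X_1=\Omega_{\bar m}$ with $\bar m\in\{m/2,m\}$. Let $y=\hat\theta_1-\theta_1^o$. By (C.1), the left side is

$$f'\Omega_{\bar m}y=\sum_{i=2}^{\bar m}q_i(4^i\bar y+q_iy_2)=O(\|y\|_{\Omega_{\bar m}})+O(m|y_2|).$$

By (15), $\|y\|^2_{\Omega_{\bar m}}=O(\log T_j)=O(m)$. By supposition, $y_2\to0$. The left side is thus $o(m)$ at both times, which contradicts (C.2) for large $j$. □
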